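\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\def\Ex{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\Rl{\mathbb{R}}
\def\VAR{\mathrm{VAR}}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\mN{\mathcal{N}}
\def\mA{\mathcal{A}}
\def\mS{\mathcal{S}}
\def\eps{\varepsilon}
\def\tht{\theta_\star}
\def\thn{\hat\theta_n}
\def\thnm{\hat\theta_n^m}
\def\thr{\hat\theta_{n,r}^m}
\def\topr{\to_{\rm p}}
\def\tod{\to_{\rm d}}

\title{Exact rates of Monte Carlo maximum likelihood estimators in models with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Monte Carlo maximum likelihood for models with intractable norming constants, when $n$ observations with random covariates share one importance sample of size $m$. Let $k$ be the least number of responses, drawn at a common hidden covariate, whose joint law has non-zero Fisher information. Under compactness and moment conditions, simulation adds an error term of exact order $m^{-k/2}$, and the estimator is equivalent to the exact one if and only if $n=o(m^k)$. Every $k$ occurs, but exponential families with a covariate-free carrier and a non-zero natural parameter have $k\le2$. If the reference measure is accessible only through simulation and misspecification is allowed, no adaptive algorithm has a better rate, and an explicit corrected estimator is optimal among locally unbiased estimators based on the same sample. It also follows that the known asymptotic normality theorem needs an additional assumption.
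\end{abstract}

\section{Introduction}

When a density contains a norming constant that cannot be computed, the likelihood has to be approximated before it is maximized. Monte Carlo maximum likelihood (MCML) does this by importance sampling. The user then has to decide how many simulations $m$ are needed to match the exact maximum likelihood (ML) estimator based on $n$ observations.

For fixed data the simulation error was described in \cite{GT92,Geyer94}. Sung and Geyer \cite{SG07} let both sample sizes grow in missing data models. Miasojedow, Niemiro, Palczewski and Rejchel \cite{MNPR} did so for intractable norming constants and covariates, and their theorem was extended to Markov chain samples in \cite{MNR}. In all these results the simulation error is Gaussian on the scale $m^{-1/2}$, which suggests that $m$ must be much larger than $n$. The same scale appears for shared samples in econometrics \cite{KS17} and in contrastive learning \cite{LWYY}. Noise contrastive estimation reduces the variance in correctly specified models when $m$ is proportional to $n$ \cite{RC18}. We show that with covariates $m^{-1/2}$ is the first of a sequence of possible rates, and we prove a matching lower bound for each of them.

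The model is that of \cite{MNPR}:
\[
p(y|x,\theta)=\frac{f(y|x,\theta)}{C(x,\theta)},\qquad C(x,\theta)=\int f(y|x,\theta)\,\mu(dy).
\]
The response $y\in\mY$, the covariate $x\in\mX$ and the parameter $\theta\in\Theta\subset\Rl^p$ are Euclidean vectors, and $\mu$ is a $\sigma$-finite reference measure. The pairs $(Y_i,X_i)$, $i\le n$, are i.i.d.\ from a distribution $g$, which may lie outside the model. The log-likelihood is $\ell_n$ and its maximizer is $\thn$. Independently of the data we draw i.i.d.\ $Y^1,\dots,Y^m$ from a density $h>0$. The MCML estimator $\thnm$ maximizes
\begin{equation}\label{eq:mcml}
\ell_n^m(\theta)=\sum_{i=1}^n\log\frac{f(Y_i|X_i,\theta)}{C_m(X_i,\theta)},\qquad
C_m(x,\theta)=\frac1m\sum_{l=1}^m\frac{f(Y^l|x,\theta)}{h(Y^l)}.
\end{equation}
We write $\Ex_g$, $\Ex_X$ and $\Ex_h$ for expectations over an observation, over its covariate and over simulated variables, and $\nabla$ for the gradient in $\theta$. Let $\tht$ maximize $\ell(\theta)=\Ex_g\log p(Y|X,\theta)$, and put
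\[
s(y,x)=\nabla\log p(y|x,\tht),\qquad V=\VAR_g\,s,\qquad D=\nabla^2\ell(\tht).
\]
Theorem 3.1 of \cite{MNPR} asserts that, for $n,m\to\infty$ at arbitrary rates,
\begin{equation}\label{eq:old}
\Big(\frac Vn+\frac Wm\Big)^{-1/2}D(\thnm-\tht)\tod\mN(0,I),\qquad
W=\VAR_h\frac{\Ex_X\nabla p(Y|X,\tht)}{h(Y)}.
\end{equation}
The matrix $W$ involves only the marginal law of the response. If this law is free of $\theta$, as for a copula density with a uniform covariate, then $W=0$, however informative the pairs $(Y_i,X_i)$ are. A toy example shows what happens then.

\begin{exam}\label{ex:toy}
Let $\mX=\mY=\{-1,1\}$ and $f(y|x,\theta)=e^{\theta xy}$. Let $X$ and $h$ be uniform, and let the model be correct with $\tht\ne0$. The response is uniform for every $\theta$, so $W=0$. If $\bar Y^m$ is the mean of the simulated sample, then $C_m/C=1+x\bar Y^m\tanh\theta$ and
\[
\Ex_X\log\frac{C_m(X,\theta)}{C(X,\theta)}=\frac12\log\big(1-(\bar Y^m)^2\tanh^2\theta\big).
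\]
Thus the error of order $m^{-1/2}$ cancels, but one of order $m^{-1}$ remains. For $m\sim\sqrt n$, Theorem \ref{thm:limit} gives
\[
\sqrt n(\thnm-\tht)\tod\xi_1\cosh\tht+\xi_2^2\tanh\tht
\]
with independent standard normal $\xi_1,\xi_2$. Formula \eqref{eq:old} misses the second term. The example satisfies all assumptions of \cite[Theorem 3.1]{MNPR} and \cite[Theorem 3.2]{MNR}, so these statements need an extra condition. For non-singular $V$, their proofs are unaffected if $W$ is non-singular or $n=O(m)$.
\end{exam}

To describe the general case, draw $j$ independent responses (replicas) at one random covariate and hide the covariate. Their joint density is
\[
p_j(y_1,\dots,y_j|\theta)=\Ex_X\prod_{l=1}^jp(y_l|X,\theta).
\]
Put
\[
\kappa_j(y_1,\dots,y_j)=\frac{\nabla p_j(y_1,\dots,y_j|\tht)}{h(y_1)\cdots h(y_j)},\qquad
W_j=\VAR_h\,\kappa_j(Y^1,\dots,Y^j),
\]
so that $W_1=W$. We call
\[
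k=\inf\{j\ge1:\ W_j\ne0\}\in\{1,2,\dots,\infty\}
\]
the \emph{replica index}. Since $\kappa_j$ has mean zero, $W_j=0$ means that $\nabla p_j(\cdot|\tht)=0$ almost everywhere. Hence $k$ does not depend on $h$.

In Section 2 we prove, under compactness and moment conditions, that simulation adds to $\thnm$ a term of exact order $m^{-k/2}$, and we find its limit law. For finite $k$ we also construct a corrected estimator whose limit law is centred, with asymptotic variance
\begin{equation}\label{eq:new}
D^{-1}\Big(\frac Vn+\frac{(k-1)!}{k}\,\frac{W_k}{m^k}\Big)D^{-1}.
\end{equation}
In Section 3 we treat the reference measure as unknown and allow misspecification. There the rate cannot be improved by any adaptive algorithm, and \eqref{eq:new} cannot be improved by any locally unbiased estimator that samples from $h$. In Section 4 we show that every index occurs, while the exponential families of \cite{MNPR} have $k\le2$ unless $\tht=0$. For these families on finite spaces, $n=o(m^2)$ is exactly the range in which \eqref{eq:old} holds with no condition on $W$.

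A typical model has $k=1$, and then the theorems of Sections 2 and 3 reduce to first-order theory. Larger values come from symmetry or from balanced designs. The index refers to the whole vector $\theta$. We do not determine the rates of individual coordinates.

Several of our tools are known. Polynomials of Gaussian variables as limits of degenerate functionals go back to \cite{Mises47,DM83}, see also \cite{CF19}. The cancellation in Lemma \ref{lem:cancel} is an instance of higher-order Neyman orthogonality \cite{MSZ18,BJW24}. In those papers it is obtained by modifying the score, whereas here the unmodified score has it. The first term of our correction is the usual bias adjustment of simulated likelihood \cite{Lee95,KS17}, and the further terms follow the unbiased estimation of functions of a normal mean \cite{Stef89}. Viewing simulation as inference about the reference measure is due to \cite{KMMNT}. Our variance bound is of Bhattacharyya's type \cite{Bhat46}.

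\section{Asymptotic distribution}

We treat MCML and its corrections together. The relative variance of $C_m$ is estimated by
\[
\rho_m(x,\theta)=\frac1{m^2}\sum_{l=1}^m\Big(\frac{f(Y^l|x,\theta)}{h(Y^l)C_m(x,\theta)}-1\Big)^2 .
\]
For a fixed integer $r\ge0$ let $\thr$ maximize
\begin{equation}\label{eq:corr}
\ell_n^m(\theta)-\sum_{i=1}^nA_r\big(\rho_m(X_i,\theta)\big),\qquad
A_r(\rho)=\sum_{j=1}^r\frac{(-1)^{j-1}(2j-1)!!}{2j}\,\rho^j .
\end{equation}
This needs the same evaluations of $f$ as \eqref{eq:mcml}, and $r=0$ gives $\thnm$. All maximizers are taken over $\Theta$ and are measurable.

Let $L_0^2(h)$ be the space of centred square integrable functions of $Y\sim h$. Let $Z$ be the centred Gaussian process on it with $\Ex Z(e)Z(e')=\langle e,e'\rangle$. With $(-1)!!=1$, the Hermite polynomials are
\[
H_j(z,t)=\sum_{0\le i\le j/2}(-1)^i(2i-1)!!\binom j{2i}z^{j-2i}t^i .
\]
We use the following standard facts \cite{Janson}. The multiple Wiener integral $I_j$ is a linear map on symmetric square integrable functions of $j$ variables, centred in each variable. Its values are orthogonal to polynomials in $Z$ of degree less than $j$, and
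\begin{gather}
I_j(e^{\otimes j})=H_j(Z(e),\|e\|^2),\qquad \Ex I_j(\kappa)^2=j!\,\|\kappa\|^2,\label{eq:wiener}\\
\Ex\big[I_j(\kappa)\exp(Z(e)-\|e\|^2/2)\big]=\langle\kappa,e^{\otimes j}\rangle.\label{eq:shift}
\end{gather}
Both $Z$ and $I_j$ act on vectors coordinatewise. Finally, put $w_y(x,\theta)=p(y|x,\theta)/h(y)$ and take jointly measurable versions of
\[
G(x)=Z\big(w_\cdot(x,\tht)-1\big),\qquad \dot G(x)=Z\big(\nabla w_\cdot(x,\tht)\big).
\]
We write $\eps=(n^{-1}+m^{-k})^{1/2}$, with $m^{-\infty}=0$.

\begin{thm}\label{thm:limit}
Assume that:
\begin{enumerate}
\item $\mX$ is compact, $\Theta$ is a closed ball, $f$ is positive and measurable, and $f,\nabla f,\nabla^2f$ are continuous on $\mX\times\Theta$ for every $y$;
\item $\Ex_h\sup_{x,\theta}|\nabla^jf(Y|x,\theta)/h(Y)|^2<\infty$ for $j=0,1,2$;
\item $\Ex_g\sup_\theta|\nabla^j\log f(Y|X,\theta)|<\infty$ for $j=0,1,2$;
\item $\tht$ is the unique maximizer of $\ell$ and is interior to $\Theta$, $D$ is negative definite, and $V$ is finite and positive definite.
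\end{enumerate}
Then, as $n,m\to\infty$ at arbitrary rates,
\begin{equation}\label{eq:exp}
D(\thr-\tht)=-\frac1n\sum_{i=1}^ns(Y_i,X_i)+m^{-k/2}Q_{m,r}+o_p(\eps),
\end{equation}
where $Q_{m,r}=O_p(1)$ depends only on the simulated sample. If $k=\infty$, the middle term is absent. If $k<\infty$, then
\begin{align*}
Q_{m,0}&\tod Q=(-1)^{k-1}\Ex_X\big[G(X)^{k-1}\dot G(X)\big],\\
Q_{m,r}&\tod Q^\circ=\frac{(-1)^{k-1}}k\,I_k(\kappa_k)\qquad\text{for }2r+1\ge k.
\end{align*}
Moreover, $\Ex Q^\circ=0$ and $\Ex QQ^T\ge\VAR\,Q^\circ=\frac{(k-1)!}kW_k\ne0$.
\end{thm}

Assumptions 1--4 are in force in the rest of the paper. If $\mY$ is finite, 2 and 3 follow from 1. Only second moments of the weights are required, whatever the value of $k$. To choose $r$ it is enough to know an upper bound on $k$.

\begin{cor}\label{cor:threshold}
We have $\sqrt n(\thnm-\thn)\topr0$ if and only if $nm^{-k}\to0$. If $W=0$, the same condition is necessary and sufficient for \eqref{eq:old}.
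\end{cor}

We prepare the proofs with two lemmas. By assumptions 1 and 2, the functions $C,\nabla C,\nabla^2C$ are continuous and $C$ is bounded away from zero. So $w_y,\nabla w_y,\nabla^2w_y$ are bounded on $\mX\times\Theta$ by some $B(y)$ with $\Ex_hB^2<\infty$. This justifies all differentiations under $\Ex_h$ and $\Ex_X$ below.

\begin{lem}\label{lem:lin}
Let $M_\nu$ be twice continuously differentiable random functions such that $M_\nu\to\ell$ and $\nabla^2M_\nu\to\nabla^2\ell$ uniformly on $\Theta$ in probability. Then their maximizers satisfy $D(\theta_\nu-\tht)=-(I+o_p(1))\nabla M_\nu(\tht)$.
\end{lem}

\begin{proof}
Uniform convergence and uniqueness of $\tht$ give $\theta_\nu\topr\tht$. Hence $\nabla M_\nu(\theta_\nu)=0$ with probability tending to one. The average of $\nabla^2M_\nu$ over the segment from $\tht$ to $\theta_\nu$ tends to $D$, and the claim follows from Taylor's formula.
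\end{proof}

Let $\mA$ be the space of pairs $a=(a_0,\dot a)$ of continuous functions $a_0:\mX\to\Rl$ and $\dot a:\mX\to\Rl^p$. We identify a function of $(x,\theta)$ with the pair formed by its value and gradient at $\tht$, and multiply pairs by Leibniz's rule, $ab=(a_0b_0,\,a_0\dot b+b_0\dot a)$. The function $|a|=|a_0|+|\dot a|$ satisfies $|ab|\le|a||b|$ at every $x$. With the norm $\sup_x|a|$, the space $\mA$ is a separable Banach algebra. Let $\mA_q$ be the space of measurable pairs with $\|a\|_q=(\Ex_X|a|^q)^{1/q}<\infty$, and put
\[
L(a)=\Ex_X\dot a(X).
\]

\begin{lem}\label{lem:cancel}
Let $\mS\subset\mA$ be the closed linear span of the support of the law of $w_Y$, $Y\sim h$. Then
\[
L(a_1\cdots a_j)=0\qquad\text{for all } j<k \text{ and } a_1,\dots,a_j\in\mS.
\]
The space $\mS$ contains $w_y$ for almost every $y$. It also contains $a_u=\Ex_h[u(Y)w_Y]$ for every bounded $u$, in particular the constant $1$.
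\end{lem}

\begin{proof}
For $j<k$ we have $L(w_{y_1}\cdots w_{y_j})=\kappa_j(y_1,\dots,y_j)=0$ almost everywhere. The form $(a_1,\dots,a_j)\mapsto L(a_1\cdots a_j)$ is continuous, so it vanishes on the support of the product law. This support is the product of the supports, and so repeated arguments are allowed. Multilinearity and continuity extend the identity to $\mS$. By separability $w_Y\in\mS$ almost surely, and then the Bochner integral $a_u$ also lies in $\mS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Define the following functions of $(x,\theta)$:
\[
\Delta=\frac1m\sum_{l=1}^mw_{Y^l}-1,\qquad
S=\frac1{m^2}\sum_{l=1}^m(w_{Y^l}-1-\Delta)^2,\qquad
\sigma^2=\Ex_h(w_Y-1)^2 .
\]
The criterion \eqref{eq:corr} equals $\ell_n(\theta)-\sum_iR(X_i,\theta)$, where
\[
R=\log(1+\Delta)+A_r\big(S/(1+\Delta)^2\big).
\]
The law of large numbers is uniform for dominated families that depend continuously on a parameter in a compact set \cite[Theorem 16(a)]{Ferg}. Hence $\ell_n/n\to\ell$, $\Delta\to0$ and $mS\to\sigma^2$ uniformly, together with two derivatives. The same then holds for $R\to0$. By Lemma \ref{lem:lin}, expansion \eqref{eq:exp} will follow from
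\begin{equation}\label{eq:goal}
\frac1n\sum_{i=1}^n\nabla R(X_i,\tht)=m^{-k/2}Q_{m,r}+o_p(\eps),\qquad Q_{m,r}=O_p(1).
\end{equation}

From now on we regard $\Delta,S,\sigma^2,R$ as elements of $\mA$. In a separable space $L^q$ with $2\le q<\infty$, centred i.i.d.\ elements with square integrable norm satisfy the central limit theorem \cite{HJP76}. Since $\|w_y\|_q\le2B(y)$, comparing covariances gives
\begin{equation}\label{eq:clt}
\sqrt m\,\Delta\tod\mathbb G=(G,\dot G)\quad\text{in }\mA_q,\qquad 2\le q<\infty.
\end{equation}
By the same theorem this holds jointly with $m^{-1/2}\sum_lu(Y^l)\tod Z(u)$ for any $u\in L_0^2(h)$. Consequently $\tau=|\Delta|+|S|^{1/2}$ satisfies $\|\tau\|_q=O_p(m^{-1/2})$ for all finite $q$. Also $\sup_x\tau\topr0$, so we may work on the event $\sup_x\tau\le1/2$, which depends only on the simulated sample.

Expand $R$ in powers of $\Delta$, and let $F_j$ collect the monomials $\Delta^{j-2i}S^i$. The coefficient of $\Delta^{j-2i}$ in $(1+\Delta)^{-2i}$ is $(-1)^j\binom{j-1}{2i-1}=(-1)^j\frac{2i}j\binom j{2i}$. Therefore
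\[
F_j(\Delta,S)=\frac{(-1)^{j-1}}j\sum_{0\le i\le\min(r,\,j/2)}(-1)^i(2i-1)!!\binom j{2i}\Delta^{j-2i}S^i .
\]
We have $|F_j|\le c\,j^{2r}\tau^j$, with $c$ depending only on $r$. So $R=\sum_{j\ge1}F_j$ in $\mA$, and there are constants $c_J$ such that
\begin{equation}\label{eq:rem}
\Big|R-\sum_{1\le j\le J}F_j\Big|\le c_J\,\tau^{J+1},\qquad J=0,1,\dots
\end{equation}
Given the simulated sample, the summands in \eqref{eq:goal} are i.i.d., with mean $L(R)$ and second moment at most $c_0^2\|\tau\|_2^2$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\frac1n\sum_{i=1}^n\nabla R(X_i,\tht)=L(R)+O_p\big((nm)^{-1/2}\big).
\end{equation}

Almost surely $\Delta\in\mS$ and $S$ is a sum of squares of elements of $\mS$. Thus $F_j$ is a linear combination of products of $j$ elements of $\mS$, and Lemma \ref{lem:cancel} gives $L(F_j)=0$ for $j<k$. If $k=\infty$, then $L(R)=0$ and \eqref{eq:goal} is proved. If $k<\infty$, then \eqref{eq:rem} gives
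\[
L(R)=L(F_k)+O_p(m^{-(k+1)/2}).
\]
By H\"older's inequality, $(a,b)\mapsto L(F_k(a,b))$ is continuous on $\mA_{k+1}\times\mA$. Hence \eqref{eq:goal} holds with
\[
Q_{m,r}=L\big(F_k(\sqrt m\,\Delta,\,mS)\big)\tod L\big(F_k(\mathbb G,\sigma^2)\big).
\]

It remains to identify the limit. For $r=0$ it is $(-1)^{k-1}L(\mathbb G^k)/k=Q$. For $2r+1\ge k$ we have $F_k=(-1)^{k-1}H_k/k$. Apply the first identity in \eqref{eq:wiener} to $e=w_\cdot(x,\tht)-1+t^T\nabla w_\cdot(x,\tht)$ and compare the terms linear in $t\in\Rl^p$. This shows that the gradient component of $H_k(\mathbb G,\sigma^2)$ at $x$ is $I_k$ of the function
\[
(y_1,\dots,y_k)\mapsto\nabla\prod_{l=1}^k(w_{y_l}-1)(x,\tht).
\]
Now apply $\Ex_X$, which commutes with the bounded linear map $I_k$. Since $\kappa_j=0$ for $j<k$, multiplying out gives $L(\prod_l(w_{y_l}-1))=\kappa_k$ almost everywhere. So $\kappa_k$ is centred in each variable and the limit is $Q^\circ$. Its variance is $k!\,W_k/k^2$ by \eqref{eq:wiener}. Finally, $Q-Q^\circ$ is an average of polynomials in $Z$ of degree less than $k$, so it is orthogonal to $Q^\circ$.
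\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
By Lemma \ref{lem:lin}, $D(\thn-\tht)=-n^{-1}\sum_is(Y_i,X_i)+o_p(n^{-1/2})$. Together with \eqref{eq:exp} this proves sufficiency. If the condition fails, pass to a subsequence with $nm^{-k}\to c\in(0,\infty]$. Then $m^{k/2}D(\thnm-\thn)\tod Q$, and $Q\neq0$ with positive probability. This proves the first claim. If $c=\infty$, the sequence $\sqrt nD(\thnm-\tht)$ is not tight. If $c<\infty$, it tends to the sum of $\sqrt c\,Q$ and an independent $\mN(0,V)$ vector, whose second moment exceeds $\mathrm{tr}\,V$. This proves the second claim.
\end{proof}

\section{Lower bounds}

A lower bound requires a model of what the algorithm does not know. As in \cite{KMMNT}, we let $f$ be known and let the reference measure be accessible only through simulation. For a Gibbs model, one may think of $y$ as a vector of statistics of a configuration and of $\mu$ as the unknown number of configurations with these statistics.

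Throughout this section $k<\infty$, and $u(y)$ and $v(y,x)$ are bounded functions with $\Ex_hu=\Ex_gv=0$. For large $n,m$ put
\[
\mu_u=(1+u/\sqrt m)\,\mu,\qquad g_v=(1+v/\sqrt n)\,g .
\]
Let $\thn(u)$ be the exact ML estimator when the norming constants are computed with $\mu_u$. Let $\tht(u,v)$ maximize the expectation of the same log-likelihood under $g_v$.

An \emph{algorithm with $m$ draws} sees the data and may use its own random numbers. At step $l\le m$ it chooses, on the basis of all it has seen, a function $h_l\ge0$ with $0<\int h_l\,d\mu<\infty$. It receives one draw from the law proportional to $h_l\,d\mu_u$, but not the norming constant of this law. At the end it returns a vector $T$. Computation is unrestricted. This covers adaptive instrumental distributions, exact simulation from the model, and separate samples for different observations, with $m$ the total number of draws. We write $\Pb_{u,v}$ for probabilities under $\mu_u$ and $g_v$.

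\begin{thm}\label{thm:rate}
There exist a function $u$ and a constant $c>0$ such that, if $n,m\to\infty$ and $m^k=O(n)$, every sequence of algorithms with $m$ draws satisfies
\[
\liminf\ \max_{u'\in\{0,u\}}\Pb_{u',0}\big(|T-\thn(u')|\ge c\,m^{-k/2}\big)\ge\frac13 .
\]
The same holds with $\tht(u',0)$ in place of $\thn(u')$.
\end{thm}

The algorithm may know $g$ and both candidate measures. MCML attains this rate under both of them, by \eqref{eq:exp}, Lemma \ref{lem:target} below and the contiguity implied by \eqref{eq:lan}. In particular, no bias correction can reduce the order of the error $m^{-1}$ in Example \ref{ex:toy} under both measures.

For the sampling scheme of \cite{MNPR}, that is for $h_l=h$, we can also find the best constant. Call $T$ \emph{locally unbiased} if, for all $u$ and $v$, the sequence $\eps^{-1}(T-\tht(u,v))$ converges in distribution under $\Pb_{u,v}$ to a law with mean zero.

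\begin{thm}\label{thm:const}
Let all draws be made with $h_l=h$, and let $n,m\to\infty$ with $(n\eps^2)^{-1}\to a\in[0,1]$. Put
\[
\zeta^\circ=D^{-1}\big(-\sqrt a\,\xi+\sqrt{1-a}\,Q^\circ\big),
\]
where $\xi\sim\mN(0,V)$ is independent of $Q^\circ$.
\begin{enumerate}
\item If $2r+1\ge k$, then $\thr$ is locally unbiased and $\eps^{-1}(\thr-\tht)\tod\zeta^\circ$ under $\Pb_{0,0}$.
\item If $T$ is locally unbiased and $\eps^{-1}(T-\tht)\tod\zeta$ under $\Pb_{0,0}$, then $\Ex\Psi(\zeta)\ge\Ex\Psi(\zeta^\circ)$ for every convex $\Psi:\Rl^p\to[0,\infty)$.
\end{enumerate}
\end{thm}

For quadratic $\Psi$ this says that \eqref{eq:new} is the least asymptotic variance of a locally unbiased estimator. In both theorems the reference measure varies independently of the law of the data. So they concern the setting of \cite{MNPR}, where misspecification is allowed. They do not restrict methods that rely on correct specification or on exact knowledge of $\mu$.

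Both proofs use the following description of how the target moves.

\begin{lem}\label{lem:target}
Let $\Gamma(u)=(-1)^{k-1}\langle\kappa_k,u^{\otimes k}\rangle/k$. Then $\Gamma(u)\neq0$ for some $u$. For fixed $u$ and $v$,
\begin{align}
D(\tht(u,v)-\tht)&=-n^{-1/2}\Ex_g[vs]+m^{-k/2}\Gamma(u)+o(\eps),\label{eq:t1}\\
D(\thn(u)-\thn)&=m^{-k/2}\Gamma(u)+o_p(\eps)\quad\text{for data from }g.\label{eq:t2}
\end{align}
\end{lem}

\begin{proof}
By polarization, the functions $u^{\otimes k}$ span a dense subspace of the symmetric functions centred in each variable. Since $\kappa_k\neq0$ is such a function, $\Gamma$ is not identically zero.

Under $\mu_u$ the norming constant is $C\,(1+a_u/\sqrt m)$. The function $R_u=\log(1+a_u/\sqrt m)$ and its first two derivatives are uniformly $O(m^{-1/2})$. Lemma \ref{lem:cancel} gives $L(a_u^j)=0$ for $j<k$, and Fubini's theorem gives $L(a_u^k)=\langle\kappa_k,u^{\otimes k}\rangle$. Expanding the logarithm in $\mA$, we get
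\[
\Ex_X\nabla R_u(X,\tht)=m^{-k/2}\Gamma(u)+O(m^{-(k+1)/2}).
\]
Replacing $g$ by $g_v$ changes the left side by $O((nm)^{-1/2})$. Replacing it by the empirical distribution changes it by $O_p((nm)^{-1/2})$. Also $\Ex_{g_v}s=n^{-1/2}\Ex_g[vs]$. Both expansions now follow from Lemma \ref{lem:lin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Choose $u$ with $\Gamma(u)\ne0$, scale it so that $|u|\le1/4$, and put $c=|D^{-1}\Gamma(u)|/3$. Condition on everything seen before the $l$th draw, and let $\bar u$ be the mean of $u$ under the law proportional to $h_l\,d\mu$. The likelihood ratio of this draw is $(1+u/\sqrt m)/(1+\bar u/\sqrt m)$. Its Kullback--Leibler divergence is at most its $\chi^2$ divergence, which is at most
\[
\frac{1/(16m)}{(3/4)^2}=\frac1{9m}.
\]
The data have the same law in both cases. By the chain rule, the divergence of $\Pb_{u,0}$ from $\Pb_{0,0}$ is at most $1/9$. By Pinsker's inequality, their total variation distance is less than $1/4$.

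Let $E_{u'}$ be the event in the statement. Since $\eps=O(m^{-k/2})$, \eqref{eq:t2} shows that the two targets are at least $2cm^{-k/2}$ apart with probability tending to one. So $\Pb_{0,0}(E_0\cup E_u)\to1$, and
\[
\Pb_{0,0}(E_0)+\Pb_{u,0}(E_u)\ge3/4-o(1).
\]
For the second claim use \eqref{eq:t1} instead of \eqref{eq:t2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Let $Z'$ be the analogue of $Z$ on $L_0^2(g)$, independent of $Z$, and take $\xi=Z'(s)$. Write $Z_m(u)=m^{-1/2}\sum_lu(Y^l)$ and $Z_n'(v)=n^{-1/2}\sum_iv(Y_i,X_i)$. As $u$ and $v$ are bounded, under $\Pb_{0,0}$ we have
\begin{equation}\label{eq:lan}
\log\frac{d\Pb_{u,v}}{d\Pb_{0,0}}=Z_m(u)+Z_n'(v)-\frac{\|u\|^2+\|v\|^2}2+o_p(1).
\end{equation}
The likelihood ratio thus tends in distribution to
\[
\Lambda_{u,v}=\exp\big(Z(u)+Z'(v)-(\|u\|^2+\|v\|^2)/2\big),
\]
which has mean one. Le Cam's third lemma \cite[Theorem 6.6]{vdV} states that if a statistic and the likelihood ratio tend jointly to $(\zeta,\Lambda_{u,v})$, then under $\Pb_{u,v}$ the statistic has the limit law $\Ex[1(\zeta\in\cdot)\Lambda_{u,v}]$. By \eqref{eq:shift} and \eqref{eq:t1},
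\begin{equation}\label{eq:mean}
\Ex[\zeta^\circ\Lambda_{u,v}]=D^{-1}\big(-\sqrt a\,\Ex_g[vs]+\sqrt{1-a}\,\Gamma(u)\big)=\lim\eps^{-1}(\tht(u,v)-\tht).
\end{equation}
Part 1 follows from \eqref{eq:exp}, the joint convergence noted after \eqref{eq:clt}, and \eqref{eq:mean}.

For part 2 we apply the completeness argument of Lehmann and Scheff\'e in the limit. Choose orthonormal bases $(u_i)$ of $L_0^2(h)$ and $(v_i)$ of $L_0^2(g)$ consisting of bounded functions. By tightness, along a subsequence $\eps^{-1}(T-\tht)$ converges jointly with all $Z_m(u_i)$ and $Z_n'(v_i)$. This puts $\zeta$, $Z$ and $Z'$ on one probability space, where $\zeta^\circ$ is a function of $(Z,Z')$. Let $u$ and $v$ be linear combinations of the first $N$ basis elements. Local unbiasedness, Le Cam's lemma and \eqref{eq:mean} give
\[
\Ex\big[|\zeta|\Lambda_{u,v}\big]<\infty,\qquad \Ex\big[(\zeta-\zeta^\circ)\Lambda_{u,v}\big]=0 .
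\]
By uniqueness of the Laplace transform, the conditional expectation of $\zeta-\zeta^\circ$ given $Z(u_i),Z'(v_i)$, $i\le N$, is zero. Martingale convergence yields $\Ex[\zeta\,|\,Z,Z']=\zeta^\circ$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Possible values of the index}

We first show that in general neither the rate nor the form of the polynomial in Theorem \ref{thm:limit} is restricted.

\begin{thm}\label{thm:all}
Every $k\in\{1,2,\dots,\infty\}$ is the index of a correctly specified one-parameter model satisfying assumptions 1--4. Moreover, for every non-zero homogeneous polynomial $\Pi$ of degree $k\ge1$ on $\Rl^d$ there is such a model, with finite $\mX$ and $\mY$ and index $k$, in which $Q$ is a positive multiple of $\Pi(\xi)$, $\xi\sim\mN(0,I)$.
\end{thm}

\begin{proof}
In both constructions $\mu$ is the uniform probability measure, $h=1$, $C=1$ and $\tht=0$.

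For the first claim consider regression on the circle,
\[
f(y|x,\theta)=1+\tfrac12\cos(y-x-\theta),\qquad y\in[0,2\pi),\quad|\theta|\le1,
\]
with $X$ uniform on the $k$ points $2\pi i/k$, $0\le i<k$. The product of $j$ such densities is a trigonometric polynomial of degree $j$ in $x+\theta$. Averaging over $X$ removes all frequencies not divisible by $k$. So $p_j$ is free of $\theta$ for $j<k$, while $p_k$ depends on $\theta$ through the single term $2\cdot4^{-k}\cos(y_1+\dots+y_k-k\theta)$. The index is $k$. If $X$ is uniform on $[0,2\pi]$, it is infinite.

For the second claim recall that $k$th powers of linear forms span the homogeneous polynomials of degree $k$. Hence $\Pi(z)=\Ex[\alpha(\beta^Tz)^k]$ for some random $(\alpha,\beta)\in\Rl\times\Rl^d$ with finitely many values. Let $J$ be an independent binomial variable with parameters $k-1$ and $1/2$. Put $X=(\alpha,\beta,J)$, $\mY=\{-1,1\}^d$ and
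\[
f(y|X,\theta)=1+\big(\delta J+\theta(-1)^J\alpha\big)\beta^Ty,\qquad|\theta|\le\delta,
\]
where $\delta>0$ is so small that $f>0$. Then
\[
L\Big(\prod_{l=1}^j(w_{y_l}-1)\Big)=j\,\delta^{j-1}\,\Ex\big[(-1)^JJ^{j-1}\big]\;\Ex\Big[\alpha\prod_{l=1}^j\beta^Ty_l\Big].
\]
The first expectation is a multiple of a finite difference of order $k-1$. It is zero for $j<k$ and equals $(-1/2)^{k-1}(k-1)!$ for $j=k$. For $j=k$ the second expectation is the symmetric multilinear form of $\Pi$. This form does not vanish identically on $\mY^k$, because $\mY$ spans $\Rl^d$. So the index is $k$. With $\xi=Z(y)\sim\mN(0,I)$ we have $G=\delta J\beta^T\xi$ and $\dot G=(-1)^J\alpha\beta^T\xi$. Therefore $Q=(k-1)!\,(\delta/2)^{k-1}\Pi(\xi)$.

Both models are smooth, bounded away from zero and identifiable, with positive Fisher information, so assumptions 1--4 hold.
\end{proof}

In contrast, the rates beyond $m^{-1}$ are excluded when the model contains an unknown inverse temperature.

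\begin{thm}\label{thm:barrier}
Suppose that for some vector $c$ and some positive function $b$,
\begin{equation}\label{eq:temp}
c^T\nabla\log f(y|x,\tht)=\log\frac{f(y|x,\tht)}{b(y)}\qquad\text{for all }y,x.
\end{equation}
Then $k\in\{1,2,\infty\}$, and $k=\infty$ is possible only if $p(\cdot|x,\tht)$ is proportional to $b$ for almost every $x$. In particular, an exponential family
\begin{equation}\label{eq:expfam}
f(y|x,\theta)=b(y)\exp\big(\theta^Tt(y,x)\big)
\end{equation}
with $\tht\ne0$ has $k\le2$.
\end{thm}

Condition \eqref{eq:temp} also holds for $f=b(y)\exp(\theta_1t(y,x,\theta_2,\dots,\theta_p))$. By Theorem \ref{thm:rate}, in a family \eqref{eq:expfam} with $\tht\ne0$ no algorithm with $m=O(\sqrt n)$ draws is equivalent to exact ML under all the measures $\mu_u$.

\begin{proof}
Suppose that $k\ge3$. Write $p=p(y|x,\tht)$ and $\eta=c^Ts(y,x)$. By \eqref{eq:temp}, $p/b=\gamma(x)e^\eta$, where $\gamma=\exp(c^T\nabla\log C)/C$, evaluated at $\tht$, is positive and continuous. Lemma \ref{lem:cancel} gives $L(w_y^2)=0$ for almost every $y$. Thus $\Ex_X[p^2\eta]=0$, and dividing by $b(y)$ gives $\Ex_X[\gamma p\,\eta e^\eta]=0$. On the other hand, $p\eta=c^T\nabla p$ is dominated by $|c|Bh$ and has integral zero in $y$. Subtracting, we obtain
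\[
\int\Ex_X\big[\gamma\,p\,\eta(e^\eta-1)\big]\,d\mu=0 .
\]
The integrand is positive wherever $\eta\ne0$. So $\eta=0$ almost everywhere, and $p=b/\int b\,d\mu$ for almost every $x$. By Leibniz's rule, $\nabla p_j(y_1,\dots,y_j|\tht)$ is then a linear combination of the vectors $\nabla p_1(y_l|\tht)$. These vanish almost everywhere, so $k=\infty$.

For \eqref{eq:expfam} take $c=\tht$. If $\eta=0$, then $\tht^TD\tht=-\Ex_X\int p\eta^2d\mu=0$, which forces $\tht=0$.
\end{proof}

The value $k=2$ is attained by a standard model with an intractable norming constant. In this model the correction \eqref{eq:corr} can give a large gain.

\begin{exam}\label{ex:glass}
Take a simple graph on $d$ vertices with $N\ge1$ edges, and the autologistic model with observed random couplings (a spin glass)
\[
f(y|x,\theta)=\exp\Big(\theta\sum_{i\sim j}x(i,j)\,y(i)\,y(j)\Big),\qquad y\in\{-1,1\}^d .
\]
Let the couplings be independent uniform signs, and let the model be correct with $\tht\neq0$. Changing the signs of $y(i)$ and of all couplings at $i$ preserves $f$, $C$ and the law of $X$. This is the usual gauge symmetry \cite{Nish}. It makes $p_1$ uniform for all $\theta$, so $k=2$ by Theorem \ref{thm:barrier}. For every $h>0$, MCML is therefore equivalent to exact ML if and only if $m/\sqrt n\to\infty$.

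Now let $h$ be uniform. For a non-empty set $A$ of vertices let $\chi_A(y)=\prod_{i\in A}y(i)$, and let $M_A(x,\theta)$ be its mean under the model. Then $w_y-1=\sum_AM_A\chi_A(y)$. The gauge change at $i$ reverses the sign of $M_A$ if $i\in A$ and preserves it otherwise, so $\Ex_XM_AM_{A'}=0$ for $A\ne A'$. Put $\lambda_A=L(M_A^2)$. In terms of the independent standard normal variables $\xi_A=Z(\chi_A)$,
\[
Q=-\frac12\sum_A\lambda_A\xi_A^2,\qquad Q^\circ=-\frac12\sum_A\lambda_A(\xi_A^2-1).
\]
On a tree the coefficients are explicit. We have $M_A=0$ for odd $|A|$. For even $|A|$, $\chi_A$ is the product of $y(i)y(j)$ over a unique set $F$ of edges, and $M_A^2=(\tanh\theta)^{2|F|}$. With $z=\tanh^2\tht$, $\lambda_A$ is thus proportional to $|F|z^{|F|}$. Summing over $F$ gives
\[
\frac{\Ex Q^2}{\Ex(Q^\circ)^2}=1+\frac{(\sum_A\lambda_A)^2}{2\sum_A\lambda_A^2}
=1+\frac{N(1+z)^{2N-2}}{2(1+z^2)^{N-2}(1+Nz^2)} .
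\]
Since $(1+z)^2>1+z^2$, the limiting mean square simulation error of MCML exceeds that of $\hat\theta_{n,1}^m$ by a factor that grows exponentially in $N$.
\end{exam}

We close with the exponential families discussed in \cite{MNPR}. For them we can say exactly when \eqref{eq:old} holds with no condition on $W$, which may now be singular without being zero.

\begin{cor}\label{cor:range}
Fix a sequence of sample sizes $n,m\to\infty$. Statement \eqref{eq:old} holds for all families \eqref{eq:expfam} with finite $\mY$ that satisfy assumptions 1 and 4 if and only if $n=o(m^2)$.
\end{cor}

\begin{proof}
Necessity follows from Example \ref{ex:glass} and Corollary \ref{cor:threshold}. For sufficiency put $\delta=n^{-1/2}+m^{-1/2}$. By \eqref{eq:exp}, $\thnm-\tht=O_p(\delta)$. Since $\mY$ is finite, $\Delta$ and its first two derivatives are uniformly $O_p(m^{-1/2})$, so $\nabla^2\ell_n^m(\tht)/n=D+O_p(\delta)$. The third derivatives of $-\ell_n^m/n$ are averages of third cumulants of the bounded statistic $t$, so they are bounded. Taylor's formula, \eqref{eq:cheb} and \eqref{eq:rem} with $J=1$ give
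\[
D(\thnm-\tht)=-\frac1n\sum_{i=1}^ns(Y_i,X_i)+\frac1m\sum_{l=1}^m\kappa_1(Y^l)+O_p(\delta^2).
\]
Multiply by $\Sigma^{-1/2}$, where $\Sigma=V/n+W/m$. As $\Sigma\ge V/n$, the remainder becomes $O_p(\sqrt n\,\delta^2)=o_p(1)$. The other summands become independent centred vectors with total variance $I$. They are uniformly $O(\delta)$, because $s$ and $\kappa_1$ are bounded, $\kappa_1$ takes values in the range of $W$, and $\Sigma$ dominates both $V/n$ and $W/m$. Lindeberg's theorem completes the proof.
\end{proof}

\end{document}
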